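# Learning Optimal Policy Trees: The Running-Time Exponent Is $L-\Theta(\log L)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn an interpretable treatment rule from $n$ observations is to maximize an estimate of policy value over decision trees of depth $L$. Exhaustive search takes time of order $n^L$, and the best known worst-case bound is about $n^{L-1}$. We determine the true exponent up to the constant in its second-order term. We give an exact algorithm that runs in time $O(n^{L-\log_2L+2})$. We prove unconditionally that pure dynamic programs need exponent at least $L-\log_2L-6$. Under the hyperclique hypothesis, all algorithms need exponent at least $L-2\log_2L-10$. The same exponents govern learning: regret $\epsilon$ costs time $\epsilon^{-(L-\Theta(\log L))}$, however much data is available. Under the Strong Exponential Time Hypothesis, Lipschitz outcomes halve the leading term of the exponent, and no higher degree of smoothness reduces it further. The results apply equally to optimal classification trees.

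## 1. Introduction

Treatment rules that must be written down, approved and applied by people often take the form of shallow decision trees. Typical cases are:

- *Clinical guidelines*, which select a therapy from cutoffs on age and test results.
- *Social programs*, which set eligibility from cutoffs on income and household size.
- *Marketing*, where customers are divided into a few segments that receive different offers.

Zhou, Athey and Wager (2023), henceforth ZAW, learn such rules in two steps. They first compute a doubly robust score $\Gamma_i(a)$ for each observation $i$ and action $a$. They then solve

$$\max_{\pi\in\Pi_L}\ \sum_{i=1}^n\Gamma_i(\pi(X_i)),\tag{1}$$

where $\Pi_L$ is the class of trees with at most $L$ splits on each path. (ZAW also count the leaf layer, so their depth is our $L+1$.) The maximizer has regret $O_p(n^{-1/2})$, which is the minimax rate.

The second step limits the method. ZAW solve (1) by a recursive search in time of order $n^L$, and suggest skipping candidate thresholds when this is too slow. Cussens et al. (2025) report that the standard implementation (Sverdrup et al. 2020) needs twelve hours at depth three, with 2,000 observations and ten continuous covariates.

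There are three reasons to hope for something much faster. First, a rule given by a single conjunction of $L$ thresholds can be optimized in time about $n^{L/2}$ (Overmars and Yap 1991, Chan 2013). Second, a learner need not solve (1): it only needs low regret, and it might trade data for computation. Third, outcomes are often smooth in the covariates. We therefore ask: how much computation does it take to find an optimal depth-$L$ tree, and what is the smallest regret attainable in a given amount of time?

### 1.1. Our Contributions

Throughout, the depth $L$, the number of features $p$ and the number of actions $d$ are fixed.

On the optimization side, we give an algorithm that solves (1) exactly in time $O(n^{L-\log_2L+2})$. To our knowledge it is the first to improve the exponent $L-1$, and we obtain an improvement at every depth $L\ge4$. We prove that no dynamic program built from maxima and sums can lower this exponent by more than 8. Under the hyperclique hypothesis, no algorithm of any kind can lower it by more than $\log_2L+12$. The hard instances have two actions, $L$ features and scores $\pm1$.

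The upper and lower bounds have a common source. A subtree with $j$ levels has about $2^j$ thresholds and lies below $L-j$ others. When $2^j\le L-j$, all its possible behaviors can be tabulated while the thresholds above it are enumerated, so its levels cost nothing. When $2^j$ is much larger than $L$, it can inspect the thresholds above it and test constraints among them.

On the statistical side, we show that the same exponents govern learning. Under the hyperclique hypothesis, the best regret attainable from $n$ observations in time $n^c$ is

$$n^{-1/2}+n^{-c/(L-\Theta(\log L))}.$$

The minimax rate therefore costs time $n^{L/2-\Theta(\log L)}$. The lower bound holds in randomized trials, for every algorithm that returns a depth-$L$ tree. It holds even if the guarantee is only required for each fixed distribution as $n\to\infty$.

Finally, we treat uniform covariates and $\beta$-Hölder outcomes. Under the Strong Exponential Time Hypothesis, regret $\epsilon$ costs time

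$$\epsilon^{-(1+o(1))\,L/(1+\min\{\beta,1\})}\qquad(L\to\infty).$$

Search over a grid of thresholds, the fixed-grid form of ZAW's skipping, attains this rate for every $\beta$.

### 1.2. Related Work

Regret bounds for empirical welfare maximization are due to Kitagawa and Tetenov (2018), Athey and Wager (2021) and ZAW. Exact tree solvers use integer programming (Bertsimas and Dunn 2017) or recursion with pruning (Mazumder et al. 2022, Brița et al. 2025, Cussens et al. 2025). They can be much faster in practice, but are not known to improve the worst-case exponent. Auer et al. (1995) optimize two-level classification trees in near-linear time. Such a routine at the bottom of the recursion gives exponent $L-1$.

Hardness of tree optimization goes back to Hyafil and Rivest (1976). Ordyniak and Szeider (2021) and Koch et al. (2023) prove parameterized and superpolynomial lower bounds. For smallest consistent trees, Kobourov et al. (2023) give an $O(n^{2p+1})$ algorithm and rule out time $n^{o(p/\log p)}$ under the Exponential Time Hypothesis. These results do not identify the leading constant of the exponent. Tight bounds are known for a single box: Backurs et al. (2016), following Giannopoulos et al. (2012), encode cliques by signed point sets. We use their kind of encoding for individual terms. The new ingredient is the use of side subtrees to copy digits out of thresholds.

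Computational limits on statistical rates are known in sparse estimation (Berthet and Rigollet 2013, Zhang et al. 2014). For trees, Tan et al. (2024) prove such limits for greedy algorithms.

We borrow three further techniques. Simplifying an instance while recursing on the query space is an idea of Eppstein (1994) and Chan (2013). Lower bounds for pure dynamic programs through Sidon sets come from Schnorr (1976), Jerrum and Snir (1982) and Gashkov and Sergeev (2012); see Jukna (2015). Shrinking a sample by repeated halving is standard in discrepancy theory (Matoušek 1999).

## 2. Problem Setup

We observe i.i.d. triples $(X_i,A_i,Y_i)$, where $X_i\in\mathbb R^p$, $A_i$ is one of $d$ actions, and $Y_i\in[-1,1]$. Let $\mu_a(x)$ be the mean potential outcome of action $a$ given $X=x$. A branch node of a tree holds a feature $f$ and a threshold $\theta$, and sends $x$ left if $x(f)<\theta$. A leaf holds an action. The value and the regret of $\pi\in\Pi_L$ are

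$$Q(\pi)=\mathbb E\,\mu_{\pi(X)}(X),\qquad R(\pi)=\sup_{\pi'\in\Pi_L}Q(\pi')-Q(\pi).$$

Let $\mathcal I=\{1,\dots,n\}$. For $S\subseteq\mathcal I$, write $\mathrm{val}(\pi,S)=\sum_{i\in S}\Gamma_i(\pi(X_i))$, and let $\hat Q(\pi)=\mathrm{val}(\pi,\mathcal I)/n$. Every $\hat\pi\in\Pi_L$ satisfies

$$R(\hat\pi)\le\xi_n+\max_{\Pi_L}\hat Q-\hat Q(\hat\pi),\qquad \xi_n=\sup_{\pi,\pi'\in\Pi_L}\big|\hat Q(\pi)-\hat Q(\pi')-Q(\pi)+Q(\pi')\big|.\tag{2}$$

In a *randomized trial*, $A_i$ is uniform and independent of the covariates and potential outcomes. The scores $\Gamma_i(a)=dY_i\mathbf 1\{A_i=a\}$ then give $\mathbb E\xi_n=O(n^{-1/2})$ uniformly over distributions, because boxes form a VC class. For observational data, ZAW obtain $\xi_n=O_p(n^{-1/2})$ under unconfoundedness, overlap and conditions on the nuisance estimates.

Our model of computation is the randomized word RAM. Scores have logarithmically many bits. Real inputs can be compared, and read to logarithmically many bits, at unit cost. Constants may depend on $L,p,d$, and $\tilde O$ hides powers of $\log n$.

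**Definition 1.** Fix $X_1,\dots,X_n$. A *pure dynamic program* is a circuit that computes the optimal value of (1) for all real scores. Its inputs are arbitrary integer linear combinations of the scores. Each gate returns the maximum or the sum of two earlier values. Its size is the number of gates.

The circuit may depend on the covariates in any way. ZAW's tree search is a pure dynamic program.

**Definition 2.** Each exponent below is the infimum of those $c\ge1$ for which the stated task is possible for all fixed $p$ and $d$.

1. $\mathsf e_{\rm dp}(L)$: for all covariates, a pure dynamic program of size $O(n^c)$ exists.
2. $\mathsf e_{\rm opt}(L)$: an algorithm solves (1) in time $O(n^c)$ with probability at least $2/3$.
3. $\mathsf e_{\rm learn}(L)$: an algorithm that draws observations from an arbitrary randomized trial, at unit cost each, runs in time $O(\epsilon^{-c})$ and returns $\hat\pi\in\Pi_L$ with $\mathbb P(R(\hat\pi)\le\epsilon)\ge2/3$.

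The lower bounds for general algorithms use one of two standard hypotheses. Both refer to bounded-error randomized algorithms.

**Assumption 1 (Hyperclique hypothesis; Lincoln et al. 2018).** For every $K\ge4$ and $\delta>0$, no $O(N^{K-\delta})$-time algorithm decides whether a 3-uniform hypergraph on $N$ vertices has $K$ vertices all of whose triples are edges.

**Assumption 2 (Strong Exponential Time Hypothesis; Impagliazzo and Paturi 2001).** For every $\delta>0$ there is an $r$ such that $r$-SAT on $V$ variables has no $O(2^{(1-\delta)V})$-time algorithm.

**Remark 1.** With $\Gamma_i(a)=\mathbf 1\{y_i=a\}$, problem (1) is the optimal classification tree problem. Our algorithms cover this case, and our hard instances are binary classification problems.

## 3. Algorithm: Compressed Tree Search

We divide the tree into $k\ge1$ upper levels and $j=L-k\ge1$ lower levels, and put $D=2^j-1$. The upper levels are searched exhaustively. This requires $V_j(S)=\max_{\tau\in\Pi_j}\mathrm{val}(\tau,S)$ for each of the $O(n^k)$ sets $S$ cut out by $k$ splits. We compute all these values together.

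A *pattern* is a sequence of $k$ features and $k$ directions. Fix a pattern. Let $\rho_l(i)\in\{1,\dots,n\}$ be the rank of observation $i$ in the $l$-th feature. Ranks are increasing if the $l$-th direction is left and decreasing otherwise, with ties broken arbitrarily. Every set cut out along this pattern has the form

$$S(t)=\{i:\rho_l(i)\le t_l\text{ for all }l\le k\},\qquad t\in\{0,\dots,\bar n-1\}^k,$$

where $\bar n$ is the power of two in $(n,2n]$.

For a dyadic cube $C$ of side $m$, with lowest corner $t^-$ and highest corner $t^+$, let

$$I(C)=S(t^-),\qquad U(C)=S(t^+)\setminus S(t^-).$$

The observations in $I(C)$ belong to $S(t)$ for every $t\in C$, and those in $U(C)$ are undecided. An undecided observation has $t_l^-<\rho_l(i)\le t^+_l$ for some $l$. Hence $|U(C)|\le k(m-1)$.

**Definition 3.** For $U\subseteq\mathcal I$, let $\mathcal T(U)$ be the set of complete $j$-level trees in which each threshold on a feature $f$ belongs to $\{X_i(f):i\in U\}\cup\{\infty\}$. Let $\tau_U\in\mathcal T(U)$ be obtained from $\tau$ by rounding each threshold up to this set. The *table* of $C$ is

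$$H_C(\sigma)=\max\{\mathrm{val}(\tau,I(C)):\tau\in\mathcal T(\mathcal I),\ \tau_{U(C)}=\sigma\},\qquad\sigma\in\mathcal T(U(C)).$$

The table has $O(m^D)$ entries, however large $I(C)$ is.

> **Algorithm 1: Compressed Tree Search**
>
> 1. For each pattern, start from the full cube, where $I=\emptyset$, $U=\mathcal I$ and $H\equiv0$.
> 2. Given $H_C$, compute the table of each of the $2^k$ dyadic children $C'$ of $C$ by
> $$H_{C'}(\sigma')=\max_{\sigma\in\mathcal T(U(C)):\ \sigma_{U(C')}=\sigma'}\big\{H_C(\sigma)+\mathrm{val}(\sigma,I(C')\setminus I(C))\big\}.\tag{3}$$
> 3. When $C=\{t\}$, store $V_j(S(t))=\max_\sigma H_C(\sigma)$.
> 4. Run recursive search on the upper $k$ levels, using the stored values at the bottom. Recover the $2^k$ selected lower subtrees by exhaustive search.

**Theorem 1.** *Algorithm 1 solves (1) exactly in time $O(n^{\max\{L-j,\,2^j-1\}}\log n)$. It computes the optimal value by a pure dynamic program of that size.*

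*Proof.*

*Step 1: Correctness.* Rounding has two immediate properties. The trees $\tau$ and $\tau_U$ agree on the observations in $U$, and $(\tau_U)_{U'}=\tau_{U'}$ whenever $U'\subseteq U$.

For a child $C'$ of $C$, both $U(C')$ and $I(C')\setminus I(C)$ lie in $U(C)$. So, with $\sigma=\tau_{U(C)}$,

$$\mathrm{val}(\tau,I(C'))=\mathrm{val}(\tau,I(C))+\mathrm{val}(\sigma,I(C')\setminus I(C)),\qquad \tau_{U(C')}=\sigma_{U(C')}.$$

Maximizing first over $\tau$ with a given $\sigma$, and then over $\sigma$, proves (3). For $C=\{t\}$ we have $I(C)=S(t)$, so the stored values are correct.

*Step 2: Running time.* Consider a cube of side $m$. The sorted lists of undecided observations are passed to its children in time $O(m)$.

For each action and each set of at most $j$ features, form the array of cumulative scores of $I(C')\setminus I(C)$ on the coordinates of $U(C)$. This takes time $O(m^j)$, and $j\le D$. A leaf of $\sigma$ is a box that restricts at most $j$ features. Each value in (3) is therefore a signed sum of $O(1)$ array entries, and (3) takes time $O(m^D)$.

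There are $(\bar n/m)^k$ cubes of side $m$, and

$$\sum_{m=1,2,4,\dots,\bar n}(\bar n/m)^km^D=O(n^{\max\{k,D\}}\log n).$$

The last step of the algorithm takes time $O(n^k+n^j)$. The optimal value is obtained by maxima and sums of integer linear forms, in an order that depends only on the covariates. ∎

A faster initialization, given in Appendix B, helps at depth four.

**Proposition 1.** *For $L=4$, problem (1) can be solved in time $\tilde O(n^{5/2})$.*

Define $\alpha_4=5/2$, and for all other $L\ge2$ let

$$\alpha_L=\min_{1\le j<L}\max\{L-j,\ 2^j-1\}.$$

The choice $j=\max\{1,\lfloor\log_2L\rfloor-1\}$ gives, for every $L\ge2$,

$$\alpha_L\le\max\{L-j,\ 2^j-1\}=L-j<L-\log_2L+2.\tag{4}$$

## 4. Lower Bounds for Exact Optimization

In this section $p=L$ and the actions are $\pm1$. A *labelled point* $(x,y)$, with $y=\pm1$, has score $\Gamma(a)=ay$. It contributes $y\pi(x)$ to (1).

### 4.1. Fixing the Shape of the Tree

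Identify the nodes on level $l\in\{1,\dots,L\}$ with binary strings $v$ of length $l-1$, where 0 means left. Let $\langle v\rangle$ be the integer with binary expansion $v$. Put

$$c_v=3\langle v\rangle+1,\qquad M=3\cdot2^{L-1},\qquad G=\{0,\dots,M\}^L.$$

**Definition 4.** A complete depth-$L$ tree is *canonical* if each node $v$ on level $l$ splits feature $l$ at a threshold $\theta_v$ in the *window* $(c_v,c_v+1]$, and leaf $b\in\{0,1\}^L$ has action $(-1)^{b_1+\dots+b_L}$. We write $t_v=\theta_v-c_v\in(0,1]$.

All canonical trees induce the same labelling $\pi_0$ of the grid $G$.

**Lemma 1.** *Every tree in $\Pi_L$ that agrees with $\pi_0$ on $G$ is canonical.*

*Proof.* The corner $Mb$ of $G$ has label $(-1)^{b_1+\dots+b_L}$, which changes when any coordinate is flipped. Its path must therefore split every feature at a threshold in $(0,M]$. Since the path has at most $L$ splits, it splits each feature exactly once. It follows that the $2^L$ corners reach distinct leaves, that these are all the leaves, and that each leaf is a product of half-lines.

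Let $B_b$ be the set of grid points in the leaf of $Mb$, and let $C_b$ be the corresponding set for a canonical tree. Both are products of integer intervals and contain $Mb$.

Move from $Mb$ along axis $l$ to the first grid point outside $C_b$. In a canonical tree this changes the $l$-th bit of the path and no other bit, because the other coordinates are $0$ or $M$. The label changes, so this point is not in $B_b$. Hence $B_b\subseteq C_b$. Both families partition $G$, so $B_b=C_b$. Consequently, on the path of $Mb$, the threshold on feature $l$ lies in the window of $b_1\dots b_{l-1}$.

Now argue by induction on levels. Suppose the ancestors of a node $v$ on level $i$ are canonical, and that $v$ splits a feature $l>i$. Two corners that extend $v$ and differ in bit $i$ both pass through $v$. The threshold at $v$ then lies in two disjoint windows, which is impossible. So $v$ splits feature $i$, within its own window. ∎

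A *chain* is a set of nodes on levels $1,\dots,L-1$ that lie on one path from the root.

**Lemma 2.** *For every chain $S$ and intervals $(z_v,z'_v]$, $v\in S$, there are $2^{|S|+1}$ labelled points whose total contribution under every canonical tree is $2\prod_{v\in S}\mathbf 1\{z_v<t_v\le z'_v\}$.*

*Proof.* Choose a node $u$ on level $L$ below $S$. For $w\in\mathbb R^{L-1}$, consider the points $(w,c_u-1)$ and $(w,c_u+2)$. Their last coordinates are on opposite sides of the window of $u$, and on the same side of every other window on level $L$. Thus

$$\pi(w,c_u-1)-\pi(w,c_u+2)=2(-1)^{u_1+\dots+u_{L-1}}\,\mathbf 1\{w\text{ reaches }u\}.\tag{5}$$

Let $v$ be the ancestor of $u$ on level $l$. Set $w(l)=Mu_l$ if $v\notin S$, and $w(l)=c_v+\zeta_v$ if $v\in S$. The indicator in (5) is then a product over $v\in S$. Its factors are $\mathbf 1\{\zeta_v<t_v\}$ or $\mathbf 1\{\zeta_v\ge t_v\}$, according to the side of $v$ on which $u$ lies.

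In either case, the difference of the factor at $\zeta_v=z_v$ and at $\zeta_v=z'_v$ is $\pm\mathbf 1\{z_v<t_v\le z_v'\}$. Expanding the product of these differences gives $2^{|S|}$ signed pairs of points. ∎

### 4.2. Encoding Constraint Satisfaction

An *$r$-ary constraint problem* has $K$ variables with values in $[N]=\{0,\dots,N-1\}$, and a relation $\mathcal R_E\subseteq[N]^E$ for each set $E$ of $r$ variables. A solution is an assignment that satisfies every relation.

By Lemma 2, a relation costs $O(N^r)$ points. Placing one variable at each node of a path would thus give only the exponent $(L-1)/r$. We store $r$ variables in each threshold, and let subtrees hanging off the path copy them out one at a time. Define

$$k_r(L)=\big\lfloor L-1-r-r\log_2r-(r-1)\log_2L\big\rfloor.$$

In particular, $k_2(L)>L-\log_2L-6$ and $k_3(L)>L-2\log_2L-10$.

**Lemma 3.** *Let $r\ge2$ and $k=k_r(L)\ge1$. From an $r$-ary constraint problem with $K=rk$ variables, one can construct $n=O(N^r)$ labelled points in time $O(N^r)$. If the problem has a solution, then a solution can be read from the thresholds of any optimal tree for these points.*

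*Proof.*

*Step 1: Allocating nodes.* Let $v_1,\dots,v_k$ be the first $k$ nodes of the leftmost path, which we call the *spine*. Divide the variables into $k$ blocks of size $r$. Divide $(0,1]$ into $N^r$ equal half-open cells, so that the cell containing $t_{v_i}$ specifies an assignment to block $i$.

Attach each constraint to the last block that it meets. A block receives at most $r(rk)^{r-1}\le r^rL^{r-1}$ constraints. The right subtree of $v_i$ has $2^{L-1-r-i}$ nodes on level $L-r$. They start pairwise disjoint chains of $r$ nodes each. By the definition of $k$,

$$2^{L-1-r-i}\ge2^{L-1-r-k}\ge r^rL^{r-1}.$$

So each constraint $E$ attached to block $i$ can be given its own chain in this subtree, with one node for each variable $e\in E$. This chain lies on a common path with $v_1,\dots,v_i$. At its nodes, divide $(0,1]$ into $N$ equal cells, so that the threshold specifies a value $s_{E,e}\in[N]$.

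*Step 2: The objective.* Let $a\in[N]^K$ be the assignment stored on the spine, and put

$$\Phi=\sum_E\Big(\sum_{e\in E}\mathbf 1\{s_{E,e}=a_e\}+\mathbf 1\{(s_{E,e})_{e\in E}\in\mathcal R_E\}\Big).\tag{6}$$

Each *copy term* $\mathbf 1\{s_{E,e}=a_e\}$ is a sum of $N^r$ box indicators in two thresholds, one for each cell of the spine threshold. Each *relation term* is a sum of at most $N^r$ box indicators in $r$ thresholds. Lemma 2 therefore gives $n_0=\Theta(N^r)$ points that contribute $2\Phi$ under every canonical tree.

All terms of (6) equal one exactly when $a$ is a solution and every copy is correct.

*Step 3: Enforcing the shape.* Add $n_0+1$ copies of $(x,\pi_0(x))$ for each $x\in G$. By Lemma 1, a noncanonical tree loses at least $2(n_0+1)$ on these points relative to a canonical tree. It gains at most $2n_0$ on the others. The optimal trees are thus exactly the canonical trees that maximize $\Phi$. ∎

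### 4.3. The Lower Bounds

**Theorem 2.** *Without any complexity assumption, $\mathsf e_{\rm dp}(L)\ge k_2(L)$.*

*Proof.* We may assume $k=k_2(L)\ge1$. Apply Lemma 3 with $r=2$, $N\ge2$, and every relation equal to $[N]^2$. Let $\Gamma^0$ be the resulting scores. We show that any pure dynamic program for these $n=O(N^2)$ covariate vectors has at least $N^{2k}/2$ gates.

*Step 1: From programs to sets.* Each gate $g$ computes $\max_{z\in B_g}\langle z,\Gamma\rangle$ for a finite set $B_g$ of integer vectors. Inputs give singletons, maxima give unions, and sums give Minkowski sums.

Let $P\subseteq\{0,1\}^{2n}$ consist of the vectors $(\mathbf 1\{\pi(X_i)=a\})_{i,a}$ for $\pi\in\Pi_L$. The output set has the same support function as $P$, and hence the same convex hull. The integer points of this hull are exactly its vertices, which are the elements of $P$. So the output set equals $P$.

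*Step 2: Restricting to optimal trees.* Replace each $B_g$ by its subset of maximizers of $\langle\cdot,\Gamma^0\rangle$. A sum gate remains a Minkowski sum. A maximum gate either remains a union, or copies one operand and can be bypassed. The output now consists of the vectors of optimal trees.

By Lemma 2, each box indicator in a relation term is a linear function of the vector of the tree. Apply this linear map to every set, and delete the gates that do not feed the output. We obtain a circuit of unions and Minkowski sums, with singleton inputs, that produces

$$F=\{\chi(a):a\in[N]^{2k}\},\qquad\chi(a)=\big(\mathbf 1\{a_e=s,\ a_{e'}=s'\}\big)_{e<e',\ s,s'\in[N]}.$$

*Step 3: $F$ is a Sidon set.* Suppose $\chi(a)+\chi(a')=\chi(b)+\chi(b')$. On each pair of coordinates, $b$ agrees with $a$ or with $a'$. If $b\ne a$ and $b\ne a'$, a pair containing a coordinate where $b$ differs from $a$ and one where it differs from $a'$ contradicts this. So $b\in\{a,a'\}$, and then $\{b,b'\}=\{a,a'\}$.

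*Step 4: Counting gates.* By induction from the output, the set at each gate has a translate inside $F$. Step 3 has two consequences.

First, a set containing $x\ne x'$ has only one such translate. Indeed, two shifts $z,z'$ give $(x+z)+(x'+z')=(x'+z)+(x+z')$, which forces $z=z'$.

Second, one operand of each sum gate is a singleton. Otherwise the operands contain $x\ne x'$ and $y\ne y'$, and $(x+y)+(x'+y')=(x'+y)+(x+y')$ contradicts Step 3.

Move every nonsingleton set to its unique position in $F$. A sum gate then occupies the same position as its nonsingleton operand. A union gate covers the positions of its nonsingleton operands and at most two further points. Hence $|F|=N^{2k}$ is at most twice the number of gates. ∎

**Theorem 3.** *Under Assumption 1, $\mathsf e_{\rm opt}(L)\ge k_3(L)$. Under Assumption 2, $\mathsf e_{\rm opt}(L)\ge(1-o(1))L$.*

*Proof.* Suppose (1) can be solved in time $O(n^c)$, with $c\ge1$. By Lemma 3, $r$-ary constraint problems with $rk$ variables, where $k=k_r(L)$, can then be solved in time $O(N^{rc})$.

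For the first claim, take $r=3$; we may assume $k\ge2$. Let every relation be the set of ordered edges of a hypergraph. The solutions are its cliques of size $3k$, so Assumption 1 gives $c\ge k$.

For the second claim, fix $\delta$ and take $r$ from Assumption 2. Divide the $V$ variables of an $r$-CNF formula into $rk$ groups. Treat each group as one variable with $N=2^{\lceil V/(rk)\rceil}$ values. Let $\mathcal R_E$ express the clauses whose variables lie in the groups $E$. This decides satisfiability in time $\mathrm{poly}(V)\,2^{Vc/k}$, so $c\ge(1-\delta)k_r(L)$. Finally, $k_r(L)/L\to1$. ∎

**Remark 2.** The case $r=2$ also bears on branch-and-bound and integer programming. An exponent below $k_2(L)$ would beat exhaustive search for cliques in ordinary graphs by a polynomial factor. The known ways of doing so rely on fast matrix multiplication.

## 5. Regret Bounds under a Time Budget

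### 5.1. Shrinking the Sample

Before running the exact algorithm, we replace the sample by a weighted subsample of size about $1/\epsilon$.

**Theorem 4.** *Let $B=\max_{i,a}|\Gamma_i(a)|$ and $\epsilon\in(0,1)$. In time $\tilde O(n+\epsilon^{-\alpha_L})$ one can compute $\hat\pi\in\Pi_L$ such that, with probability at least $1-1/n$,*

$$R(\hat\pi)\le\xi_n+B\epsilon.$$

*Proof.* Replace each feature by its ranks, and consider products of dyadic intervals of ranks. Each observation lies in $O(\log^pn)$ such boxes. The observations in any leaf are those in a disjoint union of $O(\log^pn)$ such boxes.

To observation $i$ associate the vector with entries $\Gamma_i(a)\mathbf 1\{i\in J\}$, indexed by actions $a$ and nonempty dyadic boxes $J$. Rescale these vectors and apply Lemma 4 (Appendix A) with $\delta=n^{-2}$. In time $\tilde O(n)$ we obtain signs $z_i$ such that

$$\max_{\pi\in\Pi_L}\Big|\sum_iz_i\Gamma_i(\pi(X_i))\Big|\le B\ell_n,\qquad\ell_n=\log^{O(1)}n.$$

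Keep the smaller sign class and double its scores. This at least halves the sample, and changes the total score of each tree by at most $B\ell_n$.

Perform $H$ such rounds, where $H$ is the largest integer with $2^H\ell_n\le\epsilon n/2$; perform none if $H\le0$. At most $4\ell_n/\epsilon$ observations remain. The total score of each tree has changed by at most $B\epsilon n/2$. The exact maximizer on the subsample is therefore within $B\epsilon$ of $\max\hat Q$. Theorem 1 and Proposition 1 bound the time, and (2) bounds the regret. ∎

With bounded scores and $\epsilon=n^{-1/2}/\log n$, this keeps the regret bound $\xi_n$ of exact search up to a term $o(n^{-1/2})$. The running time is $\tilde O(n+n^{\alpha_L/2})$.

### 5.2. Main Result

**Theorem 5.** *Let $L\ge2$.*

1. *Unconditionally, $\mathsf e_{\rm dp}(L)$, $\mathsf e_{\rm opt}(L)$ and $\mathsf e_{\rm learn}(L)$ are at most $L-\log_2L+2$.*
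2. *Unconditionally, $\mathsf e_{\rm dp}(L)\ge L-\log_2L-6$.*
3. *Under Assumption 1, $\mathsf e_{\rm opt}(L)$ and $\mathsf e_{\rm learn}(L)$ are at least $L-2\log_2L-10$.*
4. *Under Assumption 2, $\mathsf e_{\rm opt}(L)$ and $\mathsf e_{\rm learn}(L)$ equal $(1-o(1))L$.*

*The lower bounds hold with $d=2$ and $p=L$.*

*Proof.* Part 1 follows from Theorem 1, inequality (4), and Theorem 4 with $n=O(\epsilon^{-2})$. Part 2 is Theorem 2. Theorem 3 gives parts 3 and 4 for $\mathsf e_{\rm opt}$.

It remains to bound $\mathsf e_{\rm learn}$ from below. A distribution of labelled points $(X,y)$ defines a randomized trial: draw a fair sign $A$ and let $Y=Ay$. In this trial $Q(\pi)=\mathbb E[y\pi(X)]$.

Take the uniform distribution on the $n$ points of Lemma 3. Policy values differ by multiples of $2/n$, so a tree with regret at most $1/n$ is optimal. A learner with running time $O(\epsilon^{-c})$ thus solves these instances in time $O(n^c)$, and the proof of Theorem 3 applies. ∎

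ZAW state their guarantee for a fixed distribution as $n\to\infty$. This weaker requirement does not avoid the lower bound. The proof is in Appendix C.

**Theorem 6.** *Let Assumption 1 hold and let $k=k_3(L)\ge2$. Consider an algorithm that maps $n$ observations to a tree $\hat\pi_n\in\Pi_L$ in time $O(n^c)$, where $c\ge1$, $p=L$ and $d=2$. For every $\rho>c/k$, there is a single randomized trial in which*

$$\mathbb P\big(R(\hat\pi_n)>n^{-\rho}\big)\ge1/4\quad\text{for infinitely many }n.$$

*In particular, regret $O_p(n^{-1/2})$ in every trial requires $c\ge k_3(L)/2$.*

Conversely, for bounded scores, Theorem 4 gives regret $\xi_n+O(n^{-c/\alpha_L})$ in time $\tilde O(n^c)$.

### 5.3. Comparisons

The table lists exponents of $n$, ignoring logarithmic factors.

| Depth $L$ | 2 | 3 | 4 | 5 | 6 | 10 | 19 |
|---|---|---|---|---|---|---|---|
| Exact, ZAW's search | 2 | 3 | 4 | 5 | 6 | 10 | 19 |
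| Exact, with a near-linear two-level routine | 1 | 2 | 3 | 4 | 5 | 9 | 18 |
| Exact, Section 3 | 1 | 2 | 5/2 | 3 | 4 | 7 | 15 |
| Regret $O_p(n^{-1/2})$, Theorem 4 | 1 | 1 | 5/4 | 3/2 | 2 | 7/2 | 15/2 |

The gains are asymptotic in $n$. The constant in Theorem 1 is $(Lpd)^{O(L)}$ at the best $j$, and its dependence on $p$ and $d$ is worse than that of exhaustive search. We make no claim about running times at moderate sample sizes.

The lower bounds become informative at larger depths. They also need $p$ to grow with $L$, since dynamic programming over boxes has exponent $2p+1$ at every depth.

## 6. Policy Learning with Smooth Outcomes

The distributions in Section 5 are discrete. We now show that the difficulty remains in a regular model.

Let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta\ge0$, where $\beta=0$ gives the supremum norm and $\beta=1$ gives the Lipschitz norm. Define $\mathsf e_{\rm learn}(L,\beta)$ as in Definition 2, for trials with $X$ uniform on $[0,1]^p$ and $\|\mu_a\|_\beta\le1$ for all $a$. Put $\bar\beta=\min\{\beta,1\}$.

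**Theorem 7.** *For all $L$ and $\beta$, $\mathsf e_{\rm learn}(L,\beta)\le\max\{2,\ L/(1+\bar\beta)\}$. Under Assumption 2, for every fixed $\beta\ge0$,*

$$\lim_{L\to\infty}\frac{\mathsf e_{\rm learn}(L,\beta)}{L}=\frac1{1+\bar\beta}.$$

*Proof.*

*Step 1: Grid search.* Let $m$ be a power of two and let $U$ be uniform on $[0,1)^p$. For $\pi\in\Pi_L$, define

$$\pi_U(x)=\pi\big((\lfloor mx\rfloor+U)/m\big),$$

with the floor taken coordinatewise. This is a tree of the same shape whose thresholds are multiples of $1/m$. Moreover $\mathbb E\,Q(\pi_U)=\int\bar\mu_{\pi(x)}(x)\,dx$, where $\bar\mu_a$ averages $\mu_a$ over grid cells.

A cell on which $\pi$ is constant contributes equally to this integral and to $Q(\pi)$. The other cells have total volume at most $2^L/m$, and $|\bar\mu_a-\mu_a|=O(m^{-\bar\beta})$. So some grid tree has value at least $Q(\pi)-O(m^{-1-\bar\beta})$.

Using arrays of cumulative scores, recursive search maximizes $\hat Q$ over grid trees in time $O(n+m^L)$. Its regret is at most $\xi_n+O(m^{-1-\bar\beta})$. Taking $n\asymp\epsilon^{-2}$ and $m\asymp\epsilon^{-1/(1+\bar\beta)}$ proves the upper bound.

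*Step 2: A smooth objective.* Fix $q\ge r\ge2$. From here on, constants may depend on $L,\beta,r,q$, but not on $N$.

Consider an $r$-ary constraint problem with $k$ blocks of $q$ variables, where

$$k=\lfloor L-1-rq-r\log_2(qL)\rfloor.$$

As in Lemma 3, assign a spine node to each block, and a private chain of $rq$ nodes to each of the at most $(qL)^r$ constraints. We now use the coordinate $t_v=2(\theta_v-c_v)-1/2$, so that $t_v\in[0,1]$ is the middle half of the window. Spine coordinates are denoted by $t$ and chain coordinates by $s$.

Fix a piecewise polynomial $\psi:\mathbb R\to[0,1]$ of class $C^{\lceil\beta\rceil+2}$, with rational coefficients and breakpoints. Let it vanish outside $(0,1)$ and equal 1 on $[1/3,2/3]$.

We construct a function $\Phi$ and numbers $\Phi^*\ge0$, $g\le1$ and $\Lambda\ge1$ with three properties:

- (a) $\Phi$ is a sum of $O(1)$ terms $\phi$. Each is a function of the coordinates on a chain $S$, supported in $[0,1]^S$. Its mixed derivative $\partial\phi$, taken once in each of these coordinates, satisfies $\|\partial\phi\|_\beta=O(\Lambda)$.
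- (b) If a solution exists, then $\Phi=\Phi^*$ at some point with all coordinates in $[0,1]$.
- (c) A solution can be read from any point with $\Phi>\Phi^*-g$.

For (a) we use interpolation. If the derivatives of a function of each order $i\le\lceil\beta\rceil$ are $O(C\omega^i)$, with $\omega\ge1$, then its Hölder norm is $O(C\omega^\beta)$.

In both cases below, the relation term of a constraint $E$ is

$$\sum_{a\in\mathcal R_E}\prod_{e\in E}\psi(Ns_{E,e}-a_e).$$

Its summands have disjoint supports up to boundaries. So it lies in $[0,1]$, and its mixed derivative has Hölder norm $O(N^{r+\beta})$.

*Case $\beta\le1$.* Index the assignments $a$ to a block by $\iota(a)\in[N^q]$. Replace each copy term of (6) by

$$\sum_{a\in[N]^q}\psi(N^qt-\iota(a))\,\psi(Ns_{E,e}-a_e).$$

Let $\Phi^*$ be the number of terms. Each term lies in $[0,1]$, and a solution makes all of them equal to one. If $\Phi>\Phi^*-1$, every term is positive, so the cells containing the coordinates encode a solution. Properties (a)–(c) hold with

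$$g=1,\qquad\Lambda=N^{q(1+\beta)+1}.$$

*Case $\beta>1$.* Oscillation at scale $N^{-q}$ is now too costly. We instead store the block as the base-$N$ digits of the number $\psi(t)$, and recover the digits by a quadratic penalty. Define

$$\sigma(s)=\sum_{a\in[N]}a\,\psi(Ns-a),\qquad\nu(s)=\sum_{a\in[N]}\psi\big(3(Ns-a)-1\big).$$

If $\nu(s)>0$, then $\sigma(s)$ equals the integer $\lfloor Ns\rfloor$.

For each $e\in E$, reserve $q$ coordinates $s_1,\dots,s_q$ on the chain of $E$. Let $s_{E,e}$ be the one whose index is the position of $e$ in its block. Replace the copy term by

$$\sum_{l=1}^q\nu(s_l)-\Big(\psi(t)-\sum_{l=1}^qN^{-l}\sigma(s_l)\Big)^2.\tag{7}$$

Expanding the square gives terms in at most two coordinates. Their factors are supported in $[0,1]$ and have $i$-th derivatives of size $O(N^i)$. This proves (a) with $\Lambda=N^{r+\beta}$.

Let $\Phi^*$ be the value of $\Phi$ when every $\nu$ and every relation term is one and every square is zero. Since $\psi$ takes every value in $[0,1]$, property (b) holds.

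Put $g=N^{-2q}/4$, and suppose $\Phi>\Phi^*-g$. Then every $\nu(s_l)$ is positive. Each sum $\sum_lN^{-l}\sigma(s_l)$ is therefore a multiple of $N^{-q}$, and its distance from $\psi(t)$ is less than $N^{-q}/2$. All copies of a block thus have the same digits. Every relation term is positive, so these digits form a solution. This proves (c).

*Step 3: A smooth treatment effect.* Work on the cube $[-1,M+1]^L$. Let $\kappa$ be a probability density supported on $[-1/4,1/4]$, obtained by shifting and rescaling $\psi$. Call a tree *nearly canonical* if it satisfies Definition 4 with each window enlarged by $1/4$ on both sides.

Take a term $\phi$ on a chain $S$, viewed as a function of the thresholds $\theta_v$. Choose a node $u$ on level $L$ below $S$, and set

$$h_\phi(x)=\pm\,\partial\phi(x_S)\prod_l\kappa\big(x(l)-Mu_l\big)\,\big[\kappa(x(L)-c_u+1)-\kappa(x(L)-c_u-2)\big].$$

Here $x_S$ lists the features split by the nodes of $S$, and the product runs over the other features $l<L$.

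The bumps $\kappa$ in this formula meet no enlarged window. So for a nearly canonical $\pi$, identity (5) reduces $\int h_\phi\pi$ to $\pm2$ times the integral of $\partial\phi$ over an orthant with corner $(\theta_v)_{v\in S}$. Since $\phi$ has compact support, that integral is $\pm\phi$. We choose the sign so that $\int h_\phi\pi=2\phi$.

Define

$$h_0(x)=\sum_{z\in G}\pi_0(z)\prod_{l=1}^L\kappa\big(x(l)-z(l)\big),\qquad h=h_0+\lambda\sum_\phi h_\phi.$$

Take $\lambda\asymp1/\Lambda$ small enough that $\lambda\le1/4$ and $\lambda\sum_\phi\int|h_\phi|\le1/4$. By (a), $\|h\|_\beta=O(1)$.

*Step 4: Low regret yields a solution.* Suppose a solution exists. By (b), some canonical tree has all its thresholds in the middle halves of their windows and satisfies $\int h\pi=|G|+2\lambda\Phi^*$.

Let $\hat\pi\in\Pi_L$ satisfy $\int h\hat\pi\ge|G|+2\lambda\Phi^*-\lambda g$. Then $\int h_0\hat\pi\ge|G|-1/2$. If $\zeta$ has independent coordinates with density $\kappa$, then

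$$\int h_0\hat\pi=|G|-2\sum_{z\in G}\mathbb P\big(\hat\pi(z+\zeta)\ne\pi_0(z)\big).$$

The sum of probabilities is at most $1/4$. So for some $\zeta\in[-1/4,1/4]^L$, the tree $\hat\pi(\cdot+\zeta)$ agrees with $\pi_0$ on all of $G$. By Lemma 1, $\hat\pi$ is nearly canonical.

Since $\int h_0\hat\pi\le|G|$, the thresholds of $\hat\pi$ satisfy $\Phi\ge\Phi^*-g/2$. By (c), they give a solution.

*Step 5: Counting the time.* Rescale the cube to $[0,1]^L$. Let the outcomes be $\pm1$, with $\mu_a$ a small constant multiple of $ah$. This trial belongs to the model. By Step 4, regret at most $\epsilon$ yields a solution, for some $\epsilon\asymp g/\Lambda=N^{-b}$, where

$$b=q(1+\beta)+1\quad(\beta\le1),\qquad b=2q+r+\beta\quad(\beta>1).$$

Evaluating $h$ takes $O(1)$ polynomial evaluations and lookups in the relations. Its Lipschitz constant is polynomial in $N$. Drawing covariates to $O(\log N)$ bits therefore simulates any polynomial-time learner with error probability $o(1)$.

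A learner with running time $O(\epsilon^{-c})$ thus solves the constraint problem in time $(N^r+N^{bc})\log^{O(1)}N$. Fix $\delta$, take $r$ from Assumption 2, and group the variables of an $r$-CNF formula into $qk$ groups as in Theorem 3. For large $L$ this gives $bc\ge(1-\delta)qk$.

Now $k/L\to1$ as $L\to\infty$, and $q/b\to1/(1+\bar\beta)$ as $q\to\infty$. Letting $\delta\to0$ completes the proof. ∎

**Remark 3.** Formula (7) explains why the gain stops at $\beta=1$. A quadratic is as smooth as one likes, yet optimizing it to accuracy $\epsilon$ locates a threshold to precision $\sqrt\epsilon$. The side subtrees can read every digit of that location, so each level contributes about $\epsilon^{-1/2}$ distinct choices.

## 7. Conclusion and Future Work

Under the hyperclique hypothesis, optimizing and learning depth-$L$ trees both have exponent $L-\Theta(\log L)$. About $\log_2L$ levels of exhaustive search can be saved, and at most $O(\log L)$. For deep trees and a fixed polynomial time budget, regret is therefore limited by computation.

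Three questions remain. For general algorithms, we have placed the coefficient of $\log_2L$ only between 1 and 2, whereas for pure dynamic programs it is exactly 1. The exponents at small depths are open, starting with whether depth three can be solved in subquadratic time. Finally, it would be useful to combine Algorithm 1 with pruning and to reduce its dependence on $p$ and $d$. Our lower bounds concern learners that must return a tree of the prescribed depth, and do not restrict learners allowed to return larger ones.

## Appendix: Auxiliary Results and Remaining Proofs

### A. Vector Balancing

**Lemma 4 (Alweiss et al. 2021).** *Let $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\|v_i\|_2\le1$, and let $\delta\in(0,1/2)$. There is a randomized algorithm, with running time linear in the number of nonzero entries, that finds signs $z_i$ such that $\|\sum_iz_iv_i\|_\infty=O(\log(mn/\delta))$ with probability at least $1-\delta$.*

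### B. Proof of Proposition 1

Take $k=j=2$, and start the recursion at the $O(n)$ cubes of side $m\asymp\sqrt n$. Continuing from there costs

$$\sum_{m'=1,2,4,\dots,m}O\big((n/m')^2m'^3\big)=O(n^{5/2}).$$

It suffices to compute each starting table in time $\tilde O(nm+m^3)$.

Fix a cube $C$, the three features and the four leaf actions. The total score on $I(C)$ has the form $F(t,s)+F'(t,s')$, where $t$ is the root threshold and $s,s'$ are the child thresholds. Rounding to $U(C)$ divides the range of each threshold into $O(m)$ intervals. For every triple of intervals $T,J,J'$ we need

$$\max_{t\in T}\{f(t,J)+f'(t,J')\},\qquad f(t,J)=\max_{s\in J}F(t,s),\quad f'(t,J')=\max_{s'\in J'}F'(t,s').$$

Sweep $t$ upward, maintaining $F'(t,\cdot)$ in a segment tree that supports range additions and range maxima in time $O(\log n)$. Passing one observation adds a function with a single step. Hence $f'(t,\cdot)$ changes by a constant on each side of the interval containing the step, and its change on that interval is found by one query.

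In time $\tilde O(n)$, this expresses $f'$ as a sum of $O(n)$ weighted quadrant indicators in the $(t,J')$ plane. The same holds for $f$.

Now fix $J$, and load $f(\cdot,J)$ into a segment tree indexed by $t$. Sweep $J'$, applying the quadrants of $f'$ as range additions. At each $J'$, query the $O(m)$ intervals $T$. This costs $\tilde O(n+m^2)$ for each of the $O(m)$ choices of $J$. ∎

### C. Proof of Theorem 6

We identify a distribution of labelled points with its trial, as in Theorem 5. Call such a distribution *regular* if it has finite support and rational data, and its optimal trees are exactly the canonical trees with $t_v\in I_v$ for all $v$ on levels $1,\dots,L-1$. Here the $I_v\subseteq(0,1]$ are intervals of the form $(z,z']$ with rational endpoints. By Lemma 1, the uniform distribution on the labelled grid is regular.

*Step 1: Forcing one failure.* Let $P$ be regular. Since its support is finite, all nonoptimal trees have regret at least some $\gamma\in(0,2]$. Fix a rational $\eta\in(0,\gamma/8)$, which may be as small as we wish.

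Given a hypergraph, construct the $n_0=\Theta(N^3)$ points of Step 2 of Lemma 3, with $I_v$ in place of $(0,1]$. Let $P'$ mix $P$ with the uniform distribution on these points, giving the latter weight $\eta$.

A tree that is not optimal for $P$ has regret at least $(1-\eta)\gamma-2\eta\ge\gamma/2$ under $P'$. Among trees that are optimal for $P$, the value under $P'$ is a constant plus $2\eta\Phi/n_0$. Hence any tree with regret at most $\eta/n_0$ maximizes $\Phi$.

Take $n=\lceil(2n_0/\eta)^{1/\rho}\rceil$, so that $2n^{-\rho}\le\eta/n_0$. Suppose the algorithm had regret at most $2n^{-\rho}$, with probability at least $2/3$, for all sufficiently large hypergraphs. Since $P$ and $\eta$ are fixed, it would detect cliques of size $3k$ in time $O(N^3+N^{3c/\rho})$. This contradicts Assumption 1.

So there are arbitrarily large $n$, with corresponding $P'$, for which the regret exceeds $2n^{-\rho}$ with probability more than $1/3$.

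*Step 2: Restoring regularity.* Choose one maximizer of $\Phi$. For each node used by $\Phi$, apply Lemma 2 with $S=\{v\}$ to reward $t_v$ for lying in its cell under this maximizer. Mixing in these points with any sufficiently small rational weight makes the distribution regular again.

*Step 3: Passing to the limit.* Alternate the two steps to obtain sample sizes $n_1<n_2<\cdots$ and distributions $P'_1,P'_2,\dots$. Choose the mixing weights so that all those used after $P_i'$ sum to at most

$$\min\{1/(12n_i),\ n_i^{-\rho}/4\}.$$

The distributions then converge in total variation to some $P_\infty$.

Passing from $P_i'$ to $P_\infty$ changes the law of a sample of size $n_i$ by at most $1/12$ in total variation. It changes the regret of any tree by at most $n_i^{-\rho}$. Under $P_\infty$, therefore, $\mathbb P(R(\hat\pi_{n_i})>n_i^{-\rho})\ge1/4$ for every $i$. ∎
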